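# Complete Classification of Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear partial monitoring games with finitely many actions have minimax regret $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithmic factors. No classification has been available for infinite action sets. We give one through a single quantity, the *exploration modulus* $\omega$. When the parameter ranges over the unit ball of any norm on $\mathbb R^d$, the minimax regret of every game, at every horizon, lies between universal multiples of $T\omega(T)$ and $\sqrt d\,T\omega(T)$. Consequently, the possible rates are exactly $0$, $T$, and the functions $f$ for which $f(T)/T^{1/2}$ is nondecreasing and $f(T)/T^{2/3}$ is nonincreasing. For arbitrary convex parameter sets, the same modulus determines the regret up to a factor polynomial in $d$ and $\ln T$.

## 1 INTRODUCTION

In sequential decision making, a learner takes actions $A_1,\dots,A_T$ whose rewards depend on an unknown parameter $\theta$. If action $a$ has reward $\langle x_a,\theta\rangle$, the cost of not knowing $\theta$ is the regret
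$$\mathbb E_\theta\sum_{t=1}^T\Big(\max_a\langle x_a,\theta\rangle-\langle x_{A_t},\theta\rangle\Big).\tag{1}$$
A basic task of learning theory is to find how this cost depends on the available feedback.

Linear partial monitoring (Lin et al., 2014; Kirschner et al., 2020, 2023) lets each action return a noisy linear measurement of $\theta$, which need not be related to the reward. The model has two attractions.

- **(A1)** It is general. It includes full information, linear bandits, dueling feedback and paid observations.
- **(A2)** Its finite games are understood. Kirschner et al. (2020) sort them into four classes by observability conditions.

Two issues remain.

- **(I1)** Games with infinitely many actions are unclassified. Curvature and arbitrarily cheap observations affect their regret, and even the list of possible rates has been unknown.
- **(I2)** The general upper and lower bounds differ by logarithmic factors in $T$, already for finite games.

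We resolve both by comparing the second differences of the optimal reward with the information that nearly optimal play can collect. Our contributions are as follows.

- **(C1)** For parameters in any norm ball, we determine the minimax regret of every game within a factor $O(\sqrt d)$, uniformly in $T$. This factor is sharp. For general convex parameter sets, the factor is $O(d^4\ln^2T)$, with an additive constant.
- **(C2)** For norm balls, we identify all minimax rates and realize each of them in dimension two. The regret of a nontrivial semialgebraic game is of the exact order of a rational power of $T$.

Section 2 describes the model. Section 3 states the results, compares them with earlier work and sketches the proof. Section 4 works out two applications, and Section 5 concludes. Full proofs are in the appendices.

## 2 PROBLEM SETTING

We first recall the finite theory and then define the games we study.

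### 2.1 Finite Games in Brief

A game is *globally observable* if every difference of rewards can be estimated from the feedback. A finite game is *locally observable* if neighboring actions can be compared using only actions that are optimal where the two tie.

For parameters in the Euclidean ball, Kirschner et al. (2020) prove the following for nontrivial finite games. Up to logarithms, the regret is $\sqrt T$ under local observability, $T^{2/3}$ under global but not local observability, and $T$ otherwise. This parallels the classification of games with finitely many actions and outcomes (Bartók et al., 2014; Lattimore and Szepesvári, 2019).

**Our Focus.** In an infinite action set an action need not have neighbors, and the price of an observation may tend to zero together with its quality. We therefore need a quantitative form of observability.

### 2.2 Formal Model

**Conventions.** The Euclidean norm is $|\cdot|$. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants that may depend on the game but not on the horizon.

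**Games and Assumptions.** A game consists of a parameter set $\Theta\subset\mathbb R^d$ and a set of actions. Each action $a$ has a reward vector $x_a\in\mathbb R^d$ and a distribution $\nu_a$ on $m\times d$ matrices. These objects are known to the learner. After choosing $A_t$, the learner observes
$$M_t\sim\nu_{A_t}\qquad\text{and}\qquad Y_t=M_t\theta+Z_t,$$
where the $Z_t$ are independent standard Gaussian vectors. Rewards are not observed. In the usual model each $\nu_a$ is a point mass; random matrices let us include contexts. Put $V_a=\mathbb E_{M\sim\nu_a}M^\top M$.

**Assumption 1.** The set $\Theta$ is compact and convex, and the set of pairs $(x_a,V_a)$ is compact. Under each $\nu_a$, almost surely $|M\theta|\le1$ for all $\theta\in\Theta$.

This assumption is in force throughout. We call $\Theta$ a *norm ball* if $\Theta=-\Theta$ and its interior is nonempty.

A *mixed action* $p$ is a finitely supported distribution on actions. Write
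$$x_p=\mathbb E_{a\sim p}x_a,\qquad V_p=\mathbb E_{a\sim p}V_a,\qquad \|v\|_p^2=v^\top V_pv.$$
Let $K$ be the convex hull of the $x_a$. For $\theta\in\mathbb R^d$ and $x\in K$, the optimal reward and the *gap* are
$$h(\theta)=\max_{y\in K}\langle y,\theta\rangle,\qquad \Delta(x,\theta)=h(\theta)-\langle x,\theta\rangle .$$
We abbreviate $\Delta(p,\theta)=\Delta(x_p,\theta)$ and let $B=\max_{K\times\Theta}\Delta$.

Finally, let $N=\bigcap_a\ker V_a$. The game is globally observable if $x_a-x_b\perp N$ for all $a,b$.

**Problem Statement.** The minimax regret $R_T$ is the infimum, over randomized policies, of the supremum of (1) over $\theta\in\Theta$. We want its order of growth for every game.

## 3 MAIN RESULT

Section 3.1 defines the modulus, Section 3.2 states the theorems, and Section 3.3 relates them to the literature.

### 3.1 Conflict and the Exploration Modulus

Two parameters need to be told apart only if no action is good for both.

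**Definition 1 (Conflict).** For $\theta,v\in\mathbb R^d$, let
$$J(\theta,v)=h(\theta+v)+h(\theta-v)-2h(\theta)=\min_{x\in K}\big[\Delta(x,\theta+v)+\Delta(x,\theta-v)\big].$$

Playing $p$ for $n$ rounds does not reliably separate $\theta+v$ from $\theta-v$ when $n\|v\|_p^2\le1$. A good mixed action has a small gap and leaves only small conflicts unresolved.

**Definition 2 (Exploration modulus).** For real $n\ge1$, let
$$\omega(n)=\sup_{\theta\in\Theta}\ \inf_p\ \max\Big\{\Delta(p,\theta),\ \sup_{v:\ \theta\pm v\in\Theta,\ n\|v\|_p^2\le1}J(\theta,v)\Big\}.$$
A vector $v$ satisfying the constraints of the inner supremum is called *admissible*.

The modulus is a static, finite-dimensional quantity. It involves no histories or priors.

### 3.2 Regret Bounds and Classification

**Theorem 1 (Norm balls).** If $\Theta$ is a norm ball, then for every $T\ge1$,
$$\tfrac1{20}\,T\omega(T)\ \le\ R_T\ \le\ 32000\sqrt d\;T\omega(T).$$

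**Theorem 2 (General convex sets).** Let $W_T=\max_{n\in\{1,\dots,T\}}n\omega(n)$. For every game and every $T\ge1$,
$$\tfrac1{20}W_T\ \le\ R_T\ \le\ B+300\,d^4\ln^2(eT)\,W_T.$$

The lower bounds are proved in Appendix A, and the upper bounds in Appendices B and C.

Call $f:[1,\infty)\to(0,\infty)$ an *intermediate rate* if $f(T)/T^{1/2}$ is nondecreasing and $f(T)/T^{2/3}$ is nonincreasing.

**Theorem 3 (Classification).** Let $\Theta$ be a norm ball.

1. If all $x_a$ are equal, then $R_T=0$.
2. If the game is not globally observable, then $R_T\asymp T$.
3. Otherwise, $R_T\asymp f(T)$ for an intermediate rate $f$.

Conversely, for every intermediate rate $f$, some game on the Euclidean unit disc with deterministic observation matrices has $R_T\asymp f(T)$.

Thus $\sqrt T\ln\ln T$ and $T^{2/3}/\ln T$ are minimax rates for large $T$. There are also games for which $\ln R_T/\ln T$ has lower limit $1/2$ and upper limit $2/3$. Games described by polynomial inequalities behave more simply.

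**Corollary 4 (Semialgebraic games).** Suppose that $\Theta$ is a norm ball, that $\Theta$ and $\{(x_a,V_a)\}$ are semialgebraic, and that the $x_a$ are not all equal. Then $R_T\asymp T^\alpha$ for a rational $\alpha\in[\frac12,\frac23]\cup\{1\}$. Every such $\alpha$ occurs.

Both statements are proved in Appendix D. Finite games on the Euclidean ball are semialgebraic. Hence the four-class theorem of Kirschner et al. (2020) holds without logarithmic factors under Gaussian noise.

**Remark (The factor $\sqrt d$ is sharp).** Consider the linear bandit with actions $[-1,1]^d$ and parameters in the unit $\ell_1$ ball. Proposition 6 below gives $T\omega(T)\le2\sqrt{dT}$. For $T\ge d^2$, the ball contains $\{\pm T^{-1/2}\}^d$, on which every policy has worst-case regret at least $e^{-2}d\sqrt T/8$ (Lattimore and Szepesvári, 2020, Theorem 24.1).

**Remark (Approximate symmetry suffices).** Suppose $-\rho\Theta\subset\Theta$ for some $\rho\in(0,1]$, and that $\Theta$ has nonempty interior. Then $\Theta'=\operatorname{conv}(\Theta\cup-\Theta)$ is a norm ball satisfying Assumption 1, and $\rho\Theta'\subset\Theta\subset\Theta'$. Scaling $(\theta,v)$ by $\rho$ gives $\omega_\Theta\ge\rho\,\omega_{\Theta'}$. So Theorem 1 holds for $\Theta$ with an extra factor $1/\rho$ in the upper bound. In particular, Theorem 3 applies whenever the origin is interior to $\Theta$.

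**Remark (Theorem 2 needs a logarithm).** Let $\Theta=\{1\}\times[-1,1]$, $x_b=(-b^2/2,b)$ for $b\in[-1,1]$, and $M=(0\ \ 1)$. The gap is $(b-\theta_2)^2/2$ and $\omega(n)=1/n$, so $W_T=1$. The van Trees inequality with prior density $\cos^2(\pi\theta_2/2)$ gives $R_T\ge\frac12\sum_{t=1}^T(t-1+\pi^2)^{-1}$, which has order $\ln T$.

### 3.3 Comparison with Earlier Work

**Kirschner et al. (2020, 2023).** These are the closest works. They classify finite games up to logarithms, the second paper allowing constrained parameters. For infinite action sets they give upper bounds under observability or curvature conditions. Theorems 1 and 2 give two-sided bounds without such conditions.

**Lattimore (2022).** For adversarial games with finitely many actions and arbitrary outcomes, a generalized information ratio determines the regret up to subpolynomial factors. Every exponent in $[1/2,1]$ occurs there. Our setting is stochastic, allows infinitely many actions, and admits bounds that match up to constants.

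**Decision-Estimation Coefficients.** The modulus $\omega$ is a relative of the constrained decision-estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023) and of the modulus of continuity of Donoho and Liu (1991). The two-sided regret theory for that coefficient assumes observed rewards. Its upper bounds also pay for a global cover of the model class, whose logarithm here has order $d\ln T$. With hidden rewards, general model classes can have polynomial gaps between the bounds (Foster, Foster, Golowich and Rakhlin, 2023). Our theorems rule out such gaps in $T$ for linear games.

**Linear Bandits.** Logarithm-free $O(d\sqrt T)$ regret is known for bandit feedback on a fixed action set (arXiv:2612.40460). Gouverneur et al. (2024) obtain a Bayesian bound of this order under a continuity assumption on the rewards. Theorem 1 covers arbitrary linear feedback and all the resulting rates.

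**Phased Designs (Proof Sketch).** The lower bound is a three-point testing argument. The upper bound in Theorem 1 uses phases of experimental design, as in Soare et al. (2014) and Fiez et al. (2019). The confidence requirements weaken in later phases, an idea of Audibert and Bubeck (2009) and Auer and Ortner (2010).

Two further observations make this work for every game. First, contracting a parameter toward the origin turns the single number $\omega(T)$ into a design for every coarser accuracy. The costs of these designs form a geometric series. Second, a bound on $J$ controls all estimation errors relative to the gaps of the actions involved. One design therefore suffices to halve the error, whatever the shape of the action set.

For Theorem 2, the centroid of a confidence set takes the place of the origin.

## 4 CURVED ACTION SETS AND RANDOM CONTEXTS

We now compute the modulus in two cases. The proofs are in Appendix E.

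In the first case, the learner must give up a round's reward in order to observe. The exponent is then set by the curvature of the action set.

**Proposition 5 (Curved action sets).** Let $d\ge2$ and $2\le r<\infty$, and let $\Theta$ be the Euclidean unit ball. Let each point $x$ of the unit $\ell_r$ ball be an action with reward vector $x$ and $M=0$. Add one action with reward vector $0$ and $M=I$. Then
$$R_T\asymp T^{(2r-2)/(3r-2)}.$$

For example, the $\ell_4$ ball has regret of order $T^{3/5}$.

In the second case, the feedback is at least as informative as the reward.

**Proposition 6 (Reward feedback).** If $x_ax_a^\top\preceq V_a$ for all $a$, then $\omega(n)\le2\sqrt{d/n}$. If $\Theta$ is also a norm ball, then $R_T=O(d\sqrt T)$ with a universal constant.

This applies to linear contextual bandits whose contexts $z$ are i.i.d. from a known distribution with finite support of any size. Let context $z$ offer a compact set $\mathcal X_z$, with $|\langle x,\theta\rangle|\le1$ on $\mathcal X_z\times\Theta$. Regard each rule $z\mapsto a(z)\in\mathcal X_z$ as an action, with $x_a=\mathbb E\,a(z)$ and $M=a(z)^\top$. Jensen's inequality gives $x_ax_a^\top\preceq V_a$, so the regret is $O(d\sqrt T)$. In contrast, action sets chosen by an oblivious adversary can force regret of order $d\sqrt{T\ln T}$ for large $T$ (Li et al., 2019).

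## 5 CONCLUDING REMARKS

The exploration modulus determines the minimax rate of every linear partial monitoring game on a norm ball. With infinitely many actions, the two nontrivial learnable classes of the finite theory become the endpoints of a continuum of rates, described by two monotonicity conditions.

Two questions remain. For general convex parameter sets we lose $\ln^2T$, while our example only forces $\ln T$. Also, our algorithms assume access to the designs in Definition 2. We have not shown that these can be computed efficiently.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*.
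- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- *Efficient randomized sampling for linear bandits with optimal minimax regret*. arXiv:2612.40460.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Foster, D. J., Foster, D. P., Golowich, N., and Rakhlin, A. (2023). On the complexity of multi-agent decision making: From learning in games to partial monitoring. *COLT*.
- Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
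- Foster, D. J., Golowich, N., and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, D. J., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gouverneur, A., Rodríguez-Gálvez, B., Oechtering, T., and Skoglund, M. (2024). Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361.
- Kirschner, J., Lattimore, T., and Krause, A. (2020). Information directed sampling for linear partial monitoring. *COLT*.
- Kirschner, J., Lattimore, T., and Krause, A. (2023). Linear partial monitoring for sequential decision-making: Algorithms, regret bounds and applications. *JMLR*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*.
- Lattimore, T. and Szepesvári, C. (2019). Cleaning up the neighborhood: A full classification for adversarial partial monitoring. *ALT*.
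- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Lin, T., Abrahao, B., Kleinberg, R., Lui, J., and Chen, W. (2014). Combinatorial partial monitoring game with linear feedback and its applications. *ICML*.
- Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. *NeurIPS*.

## A PROOF OF THE LOWER BOUNDS

Take a policy with regret at most $R$ for every parameter, and fix $\theta\in\Theta$. Write $P_\theta$ for the law of the history and $\hat x=\frac1T\sum_tx_{A_t}$. The regret under any $\theta'$ equals $T\,\mathbb E_{\theta'}\Delta(\hat x,\theta')$.

By Carathéodory's theorem, some mixed action $p$ satisfies
$$(x_p,V_p)=\frac1T\,\mathbb E_\theta\sum_{t=1}^T(x_{A_t},V_{A_t}).$$
In particular, $\Delta(p,\theta)\le R/T$.

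Let $v$ be admissible for $\theta$, $p$ and $n=T$. The chain rule gives
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta\pm v})=\tfrac T2\|v\|_p^2\le\tfrac12 .$$
By Definition 1, at least one of the events $E_\pm=\{\Delta(\hat x,\theta\pm v)\ge J(\theta,v)/2\}$ always occurs. Changing the sign of $v$ if necessary, assume $P_\theta(E_+)\ge1/2$.

If $P_{\theta+v}(E_+)<1/10$, data processing would make the divergence at least that of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/10)$. The latter is $\frac12\ln\frac{25}9>\frac12$, a contradiction. Hence $R\ge TJ(\theta,v)/20$.

Both terms in Definition 2 are therefore at most $20R/T$, which proves $R_T\ge T\omega(T)/20$. Since $R_T$ is nondecreasing in $T$, also $R_T\ge W_T/20$. ∎

## B PROOF OF THE UPPER BOUND IN THEOREM 1

In this appendix $\Theta$ is a norm ball and $\theta^*$ is the true parameter. We construct designs in B.1, bound the estimation error in B.2, and combine the two in B.3.

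### B.1 Designs at All Coarser Scales

For $x,y\in K$ we have $h(\theta+w)\ge\langle x,\theta+w\rangle$ and $h(\theta-w)\ge\langle y,\theta-w\rangle$. Adding these gives
$$\langle x-y,w\rangle\le J(\theta,w)+\Delta(x,\theta)+\Delta(y,\theta).\tag{2}$$

For $\theta\in\Theta$, the vector $\theta/\sqrt n$ is admissible at the origin for every $p$. Since $J(0,\theta)=\max_{x\in K}\Delta(x,\theta)$, this gives
$$B\le\sqrt n\,\omega(n).\tag{3}$$

**Lemma 7.** Let $\varepsilon>\omega(n)$, $s\ge2$ and $\theta\in\Theta$. There is a mixed action $p$ such that $\Delta(p,\theta)\le s\varepsilon$ and
$$J(\theta,w)\le s\varepsilon\quad\text{for all }w\in\tfrac s2\Theta\text{ with }n\|w\|_p^2\le s^2 .$$

*Proof.* Choose $p$ with value below $\varepsilon$ in Definition 2 at the point $\theta/s$. Both $\theta/s$ and $\pm w/s$ lie in $\Theta/2$, so $w/s$ is admissible. The claims follow from the positive homogeneity of $h$. ∎

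For fixed $p$, the value in Definition 2 is upper semicontinuous in $\theta$. By compactness, finitely many mixed actions serve all $\theta$, so the choice in Lemma 7 can be made measurably.

### B.2 Least Squares

**Lemma 8.** Play $p$ independently for $n$ rounds, and let $\hat\theta$ minimize $\sum_i|Y_i-M_i\theta|^2$ over $\Theta$. For $y\ge0$, with probability at least $1-2e^{-y}$,
$$n\|\hat\theta-\theta^*\|_p^2\le500(d+y).$$

*Proof.* Put $r^2=500(d+y)$, $Q(u)=(\sum_i|M_iu|^2)^{1/2}$ and $\hat u=\hat\theta-\theta^*\in2\Theta$. Let $Z$ be the stacked noise, and let $\Pi$ project onto the range of the stacked matrices. This range has dimension at most $d$.

Optimality of $\hat\theta$ gives $Q(\hat u)^2\le2\sum_i\langle Z_i,M_i\hat u\rangle$, so $Q(\hat u)\le2|\Pi Z|$. By the chi-square tail bound, $|\Pi Z|^2\le2d+3y$ except with probability $e^{-y}$. On this event, $Q(\hat u)\le r/2$.

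The set $L=\{u\in2\Theta:n\|u\|_p^2\le r^2\}$ is a norm ball. It has a $1/8$-net in its own norm with at most $17^d$ points. For $u\in L$, the independent variables $|M_iu|^2$ lie in $[0,4]$, and their variances sum to at most $4r^2$. By Bernstein's inequality,
$$\big|Q(u)^2-n\|u\|_p^2\big|\le r^2/4\quad\text{at every net point},$$
except with probability $2\cdot17^de^{-r^2/140}\le e^{-y}$.

On this event, $\sup_LQ\le r\sqrt{5/4}+\frac18\sup_LQ$, so $\sup_LQ\le1.28r$. Let $u\in L$ satisfy $\sqrt n\|u\|_p=r$. Its nearest net point $u'$ has $\sqrt n\|u'\|_p\ge7r/8$. Therefore
$$Q(u)\ge r\sqrt{49/64-1/4}-0.16r>r/2 .$$
If $\sqrt n\|\hat u\|_p>r$, we could shrink $\hat u$ to such a point $u$ and conclude $Q(\hat u)>r/2$. This is impossible when both events hold. ∎

### B.3 The Algorithm and Its Regret

Fix $\varepsilon>\omega(T)$. For integers $j\ge0$, define
$$s_j=48\cdot2^j\sqrt d,\qquad\gamma_j=s_j\varepsilon,\qquad n_j=\Big\lceil\frac{32(d+2j)T}{4^jd}\Big\rceil .$$
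Let $k\ge0$ be the least index with $s_k\ge\sqrt T$, and set $\theta_k=0$. Phases are indexed downward, $j=k,k-1,\dots,0$. Phase $j$ proceeds as follows.

1. Take $p_j$ from Lemma 7 with $n=T$, $s=s_j$ and $\theta=\theta_j$.
2. Test whether $\Delta(p_j,\theta_i)\le4\gamma_i$ for all $j\le i\le k$. If not, play $p_{j+1}$ forever. The test always passes for $j=k$.
3. If $j=0$, play $p_0$ forever. Otherwise, play $p_j$ for $n_j$ rounds, and let $\theta_{j-1}$ be the least-squares estimate from these rounds.

We let the process run indefinitely and count the regret of its first $T$ rounds.

Write $\Delta^*=\Delta(\cdot,\theta^*)$. Call $\theta_j$ *accurate* if
$$|\Delta(x,\theta_j)-\Delta^*(x)|\le\tfrac12\Delta^*(x)+\gamma_j\quad\text{for all }x\in K.\tag{4}$$
By (3) we have $B\le\gamma_k$, so $\theta_k$ is accurate.

Say that an executed phase $j\ge1$ *succeeds* if $u=\theta_{j-1}-\theta^*$ satisfies
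$$\|u\|_{p_j}^2\le\frac{s_j^2}{144T}=\frac{16\cdot4^jd}T .$$
By Lemma 8 with $y=2j$, it fails with conditional probability at most $2e^{-2j}$.

**Success preserves accuracy.** Suppose that $\theta_j$ is accurate and phase $j$ succeeds. The vectors $w=\pm12u$ lie in $24\Theta\subset\frac{s_j}2\Theta$ and satisfy $T\|w\|_{p_j}^2\le s_j^2$. Let $x^*$ be optimal for $\theta^*$. Lemma 7, (2) and (4) give, for every $x\in K$,
$$|\langle x^*-x,u\rangle|\le\frac{\gamma_j+\Delta(x^*,\theta_j)+\Delta(x,\theta_j)}{12}\le\frac{\gamma_j}4+\frac{\Delta^*(x)}8 .$$
Thus $\langle x^*-x,\theta_{j-1}\rangle=\Delta^*(x)+\langle x^*-x,u\rangle\ge-\gamma_j/4$ for all $x$. This means that $0\le\Delta(x^*,\theta_{j-1})\le\gamma_j/4$. Consequently,
$$|\Delta(x,\theta_{j-1})-\Delta^*(x)|=|\Delta(x^*,\theta_{j-1})+\langle x^*-x,u\rangle|\le\frac{\Delta^*(x)}8+\frac{\gamma_j}2 .$$
Since $\gamma_j/2=\gamma_{j-1}$, the estimate $\theta_{j-1}$ is accurate.

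**Accuracy implies that the test passes.** If $\theta_k,\dots,\theta_j$ are accurate, then (4) gives
$$\Delta^*(p_j)\le2\big(\Delta(p_j,\theta_j)+\gamma_j\big)\le4\gamma_j .$$
For $i>j$, it then gives $\Delta(p_j,\theta_i)\le6\gamma_j+\gamma_i\le4\gamma_i$.

**A failure has limited cost.** Let $F$ be the index of the first phase that fails, with $F=0$ if none does. By the two preceding steps, $\theta_k,\dots,\theta_F$ are accurate and the tests in phases $k,\dots,F$ pass.

Every mixed action played from phase $F$ onward has passed the test against $\theta_F$. By (4), its true gap is at most $2(4\gamma_F+\gamma_F)=10\gamma_F$. The regret is therefore at most
$$4\sum_{j=1}^k\gamma_jn_j+10T\,\mathbb E\gamma_F .$$

For the second term,
$$\mathbb E\gamma_F\le\gamma_0\Big(1+2\sum_{j\ge1}2^je^{-2j}\Big)\le2\gamma_0 .$$
For the first, minimality of $k$ gives $\sum_{j=1}^k\gamma_j\le4\sqrt T\varepsilon\le\gamma_0T$. Hence
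$$\sum_{j=1}^k\gamma_jn_j\le\gamma_0T+32\gamma_0T\sum_{j\ge1}(1+2j)2^{-j}=161\gamma_0T .$$
The total is at most $664\gamma_0T\le32000\sqrt d\,T\varepsilon$. Letting $\varepsilon\downarrow\omega(T)$ completes the proof. ∎

## C PROOF OF THE UPPER BOUND IN THEOREM 2

We first show that on any convex set of parameters, some mixed action has a gap controlled by the information it gives. We then apply this to confidence sets.

### C.1 A Design for Any Convex Set

Write $D_p(C)=\max_{\theta,\theta'\in C}\|\theta-\theta'\|_p$.

**Lemma 9.** Let $W\ge W_T$. For every nonempty compact convex $C\subset\Theta$, some mixed action $p$ satisfies
$$\max_{\theta\in C}\Delta(p,\theta)\le\frac{(d+1)W}T+\frac32(d+1)^2\,W\,D_p(C)^2 .$$

*Proof.* Let $c$ be the centroid of $C$ in its affine hull. The classical Minkowski–Radon inequality states that
$$c-(\theta-c)/d\in C\quad\text{for every }\theta\in C.\tag{5}$$
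Let $a$ be an optimal action at $c$, and put $g=\Delta(x_a,\cdot)$. Then $g$ is convex, nonnegative and zero at $c$. Let $H=\max_Cg$, attained at $\theta^+$. If $H\le(d+1)W/T$, take $p$ to be the point mass at $a$. Assume from now on that $H>(d+1)W/T$.

*A large conflict.* Set
$$\theta^-=c-\frac{\theta^+-c}d,\qquad\bar\theta=\frac{\theta^++\theta^-}2,\qquad v=\frac{\theta^+-\theta^-}2 .$$
On the segment $[\theta^-,\theta^+]$, let $\psi$ be the chord of $g$ minus $g$. It is concave and nonnegative. Since $c=(\theta^++d\theta^-)/(d+1)$, we have $\psi(c)\ge H/(d+1)$. Concavity, applied to $c$ and its reflection about $\bar\theta$, gives
$$J(\bar\theta,v)=2\psi(\bar\theta)\ge\psi(c)\ge\frac H{d+1}.$$

*A design that resolves it.* Let $n=\lfloor(d+1)W/H\rfloor+1$. Then $n\le T$ and $\omega(n)\le W/n<H/(d+1)$. Choose $p$ with value below $H/(d+1)$ in Definition 2 at $\bar\theta$.

The vector $v$ cannot be admissible, so $n\|v\|_p^2>1$. Assumption 1 gives $\|v\|_p\le1$, so $n\ge2$ and $n\le2(n-1)\le2(d+1)W/H$. It follows that
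$$H\le2(d+1)W\|v\|_p^2\le\tfrac12(d+1)W\,D_p(C)^2.\tag{6}$$

*The design is cheap on all of $C$.* The affine function $\ell(\theta)=H+\langle x_a-x_p,\theta\rangle$ satisfies $\ell\ge\Delta(p,\cdot)\ge0$ on $C$. Also,
$$\ell(\bar\theta)=H-g(\bar\theta)+\Delta(p,\bar\theta)\le3H/2 .$$
The point $\bar\theta$ is a convex combination of $c$ and $\theta^+$ with weight at least $1/2$ on $c$. Hence $\ell(c)\le3H$. By (5) and nonnegativity, $\ell(\theta)\le(d+1)\ell(c)\le3(d+1)H$ for all $\theta\in C$. Combining this with (6) proves the lemma. ∎

### C.2 Confidence Sets

Restrict the game to the span of $\Theta$, which can only lower $d$. Apply John's theorem to $\operatorname{conv}(\Theta\cup-\Theta)$. After a linear change of coordinates, this set contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$. Thus $\|M_t\|_{\rm op}\le1$ and $|\theta^*|\le\sqrt d$. These operations change neither $R_T$ nor $\omega$.

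Put
$$\Lambda_t=I+\sum_{i<t}M_i^\top M_i,\qquad\hat\theta_t=\Lambda_t^{-1}\sum_{i<t}M_i^\top Y_i .$$
Theorem 2 of Abbasi-Yadkori et al. (2011), applied one row at a time, gives the following. With probability at least $1-\delta$, for all $t$,
$$|\Lambda_t^{1/2}(\hat\theta_t-\theta^*)|\le\sqrt{\ln\det\Lambda_t+2\ln(1/\delta)}+|\theta^*| .$$
Take $\delta=1/T$ and $\beta=6d\ln(eT)$. Since $\Lambda_t\preceq tI$, for each $t\le T$ the set
$$C_t=\{\theta\in\Theta:|\Lambda_t^{1/2}(\theta-\hat\theta_t)|^2\le\beta\}$$
contains $\theta^*$ with probability at least $1-1/T$.

Fix $W>W_T$. In round $t$, play a mixed action $p_t$ satisfying Lemma 9 for $C_t$. Because $W>W_T$, the inequality has slack, so we can take the first suitable member of a countable dense family. If $C_t$ is empty, play a fixed action and set $D_{p_t}(C_t)=0$.

Let $z_t=\|M_t\Lambda_t^{-1/2}\|_{\rm op}^2\le1$. Then $D_{p_t}(C_t)^2\le4\beta\,\mathbb E[z_t\mid\text{past}]$. Moreover,
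$$z_t\le2\ln(1+z_t)\le2\ln\frac{\det\Lambda_{t+1}}{\det\Lambda_t}.$$
Summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\,D_{p_t}(C_t)^2\le8\beta d\ln(T+1)\le48d^2\ln^2(eT).$$

Rounds with $\theta^*\notin C_t$ contribute at most $B$ in total expectation. The regret is thus at most
$$B+(d+1)W+72(d+1)^2d^2\ln^2(eT)\,W\le B+300\,d^4\ln^2(eT)\,W .$$
Let $W\downarrow W_T$. ∎

## D PROOF OF THE CLASSIFICATION

### D.1 Only the Listed Rates Occur

Case 1 of Theorem 3 is immediate.

In case 2, there are $v\in N\cap\Theta$ and actions $a,b$ with $\langle x_a-x_b,v\rangle>0$. This $v$ is admissible at the origin for all $p$ and $n$. Hence $\omega(n)\ge J(0,v)>0$. Together with $R_T\le BT$, Theorem 1 gives $R_T\asymp T$.

In case 3 we have $B>0$, so $\omega>0$ by (3). We prove two scaling inequalities for $n\ge1$ and $\lambda\in(0,1]$.

**The exponent $1/2$.** If $v$ is admissible for $(\theta,p,n)$, then $\lambda v$ is admissible for $(\lambda\theta,p,n/\lambda^2)$. By homogeneity, $\omega(n/\lambda^2)\ge\lambda\omega(n)$. That is,
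$$\sqrt n\,\omega(n)\ \text{is nondecreasing.}\tag{7}$$

**The exponent $2/3$.** Finitely many of the kernels $\ker V_a$ already intersect in $N$. A uniform mixture $\pi$ of the corresponding actions has $\ker V_\pi=N$. Choose $\kappa\ge1$ such that
$$u\perp N\ \text{ and }\ \|u\|_\pi^2\le2\quad\Longrightarrow\quad u\in\kappa\Theta .$$
We claim that
$$\omega(n/\lambda^3)\le2\kappa\lambda\,\omega(n).\tag{8}$$
Since $\omega$ is nonincreasing, we may assume $\kappa\lambda\le1$.

Fix $\theta\in\Theta$ and $\varepsilon>\omega(n)$, and take $p$ from Lemma 7 with $s=2$. Let $p'$ put weight $\lambda/2$ on $p$, weight $\lambda/(2n)$ on $\pi$, and the remaining weight on an optimal action for $\theta$. By (3),
$$\Delta(p',\theta)\le\lambda\varepsilon+\frac{\lambda B}{2n}\le2\lambda\varepsilon .$$

Let $v$ be admissible for $(\theta,p',n/\lambda^3)$. Then $n\|v\|_p^2\le2\lambda^2$ and $\|v\|_\pi^2\le2\lambda^2$. Let $v'$ be the projection of $v$ onto $N^\perp$. Both seminorms are unchanged by this projection, and global observability gives $J(\theta,v)=J(\theta,v')$.

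The vector $w=v'/(\kappa\lambda)$ lies in $\Theta$ and satisfies $n\|w\|_p^2\le4$. The function $J(\theta,\cdot)$ is convex and vanishes at zero. Hence
$$J(\theta,v)\le\kappa\lambda\,J(\theta,w)\le2\kappa\lambda\varepsilon .$$
Letting $\varepsilon\downarrow\omega(n)$ proves (8).

**The rate.** Define
$$f(T)=T^{2/3}\inf_{1\le n\le T}n^{1/3}\omega(n).$$
By (8), $T\omega(T)/(2\kappa)\le f(T)\le T\omega(T)$. Theorem 1 then gives $R_T\asymp f(T)$. Clearly $f(T)/T^{2/3}$ is nonincreasing. Finally,
$$f(T)/\sqrt T=\inf_{1\le n\le T}(T/n)^{1/6}\sqrt n\,\omega(n).$$
When $T$ increases, the existing terms of this infimum increase. By (7), each new term is at least the old term with $n=T$. So $f(T)/\sqrt T$ is nondecreasing. ∎

### D.2 Every Intermediate Rate Occurs

Normalize $f(1)=1$. The two monotonicity conditions imply that $f$ is continuous. For real $k\ge1$, put
$$c(k)=f(k)/k,\qquad g(k)=k/f(k)^2 .$$
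Both functions are nonincreasing and equal $1$ at $k=1$. Extend them to $k=\infty$ by taking limits, so that $c(\infty)=0$.

Let $\Theta$ be the unit disc. For each $k\in[1,\infty]$ and each sign, include an action with
$$x=(-c(k),\pm1),\qquad M=\operatorname{diag}\big(1,\sqrt{g(k)}\big).$$
Assumption 1 holds, and $h(\theta)=\max(-\theta_1,0)+|\theta_2|$. In particular, $J(\theta,v)\le|v_1|+2|v_2|$. We will use that $n\,g(n)c(n)^2=1$ and $c(n)\ge n^{-1/2}$.

For an upper bound on $\omega(n)$, play the sign of $\theta_2$, with $k=1$ if $\theta_1<0$ and $k=n$ otherwise. The gap is at most $c(n)$, and every admissible $v$ has $|v_1|,|v_2|\le c(n)$. Thus $\omega(n)\le3c(n)$.

For a lower bound, note that $g(k)/c(k)=k^2/f(k)^3$ is nondecreasing. Treating $k\ge n$ and $k<n$ separately gives
$$g(k)\le g(n)\big(1+c(k)/c(n)\big).$$
Take $\theta=(1/2,0)$, and let $p$ have gap at most $c(n)/2$. Then $\mathbb E_pc(k)\le c(n)$, so $\mathbb E_pg(k)\le2g(n)$. The vector $v=(0,c(n)/2)$ is therefore admissible, and $J(\theta,v)=c(n)$. Thus $\omega(n)\ge c(n)/2$.

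Theorem 1 now gives $R_T\asymp Tc(T)=f(T)$. ∎

### D.3 Proof of Corollary 4

By Carathéodory's theorem, the set of pairs $(x_p,V_p)$ is semialgebraic. By the Tarski–Seidenberg theorem, so is the function $\omega$. A positive semialgebraic function on $[1,\infty)$ is asymptotic to a positive multiple of a rational power, by its Puiseux expansion at infinity (Bochnak et al., 1998). Theorems 1 and 3 give the first claim.

For rational $\alpha\in[1/2,2/3]$, the game in D.2 with $f(T)=T^\alpha$ is semialgebraic. Two distinct reward vectors with no feedback give $\alpha=1$. ∎

## E PROOFS FOR THE APPLICATIONS

### E.1 Proof of Proposition 5

Let $q=r/(r-1)\in(1,2]$, so that $h$ is the $\ell_q$ norm. Put $\varepsilon=n^{-q/(2+q)}$. Then $(n\varepsilon)^{-q/2}=\varepsilon$ and $n^{-1/2}\le\varepsilon\le1$. We show that $\omega(n)\asymp\varepsilon$.

Clarkson's inequality states that $h(\theta+v)^q+h(\theta-v)^q\le2h(\theta)^q+2h(v)^q$. With the power mean inequality, it gives
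$$J(\theta,v)\le2h(v)^qh(\theta)^{1-q}\qquad(\theta\ne0).$$
The triangle inequality also gives $J(\theta,v)\le2h(v)$.

Play the observing action with probability $\mu$, and an optimal action otherwise. The gap is $\mu h(\theta)$, and admissible vectors satisfy $|v|^2\le1/(n\mu)$. If $h(\theta)\le\varepsilon$, take $\mu=1$, so that $J=O(n^{-1/2})=O(\varepsilon)$. Otherwise take $\mu=\varepsilon/h(\theta)$, so that
$$J=O\big(h(\theta)^{1-q/2}(n\varepsilon)^{-q/2}\big)=O(\varepsilon).$$

Conversely, let $\theta=e_1/2$. A mixed action with gap at most $\varepsilon$ observes with probability at most $2\varepsilon$. Then $v=\frac12(n\varepsilon)^{-1/2}e_2$ is admissible, and
$$J(\theta,v)=(1+\varepsilon)^{1/q}-1\ge\varepsilon/3 .$$

By Theorem 1, $R_T\asymp T^{2/(2+q)}=T^{(2r-2)/(3r-2)}$. ∎

### E.2 Proof of Proposition 6

We use the log-determinant design of Foster et al. (2020). Fix $\theta\in\Theta$ and $\lambda>0$, and put $\eta=1/(2\sqrt{dn})$. Let $p$ maximize
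$$\eta\ln\det(V_p+\lambda I)-\Delta(p,\theta),$$
and write $G=V_p+\lambda I$. First-order optimality and $\operatorname{tr}(G^{-1}V_p)\le d$ give, for every action $a$,
$$\eta\operatorname{tr}(G^{-1}V_a)-\Delta(x_a,\theta)\le\eta d-\Delta(p,\theta).\tag{9}$$
Taking $a$ optimal shows that $\Delta(p,\theta)\le\eta d$.

Since $x_ax_a^\top\preceq V_a$, we have
$$\pm\langle x_a,v\rangle\le\eta\operatorname{tr}(G^{-1}V_a)+\frac{v^\top Gv}{4\eta}.$$
Subtract $\Delta(x_a,\theta)$, maximize over $a$, and apply (9). This gives
$$h(\theta\pm v)-h(\theta)\le\eta d+\frac{v^\top Gv}{4\eta}.$$
For admissible $v$, it follows that
$$J(\theta,v)\le2\eta d+\frac{1/n+\lambda|v|^2}{2\eta}=2\sqrt{d/n}+\frac{\lambda|v|^2}{2\eta}.$$
Admissible vectors are bounded, so letting $\lambda\downarrow0$ gives $\omega(n)\le2\sqrt{d/n}$. The regret bound follows from Theorem 1. ∎
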